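# What pair correlations reveal about a random asymmetric kinetic Ising model: optimality of the mean field estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the couplings of a random asymmetric kinetic Ising model with $N$ spins can be learnt from the pair correlations of one trajectory. We prove that, at every positive temperature and for trajectory lengths from a constant times $N\log N$ up to $N^{4/3}$, the best estimator based on correlations at any fixed number of time lags is asymptotically the explicit mean field formula of Mézard and Sakellariou. Its gap to the optimal error is therefore shared by every method that uses these statistics. For trajectories of length proportional to $N$ the situation is different: the equal time correlations alone lose only a vanishing amount of information per coupling.

## 1. Introduction

Fast methods for reconstructing a network from its activity usually begin by compressing the data to means and pair correlations. A standard test case is the kinetic Ising model [1–3], in which spins $\sigma_t\in\{\pm1\}^N$ evolve according to
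$$P(\sigma_{t+1}\mid\sigma_t)=\prod_{i=1}^N\frac{e^{\beta\sigma_{t+1,i}(J\sigma_t)_i}}{2\cosh\beta(J\sigma_t)_i}.\tag{1}$$
We take $J_{ii}=0$ and let the other $J_{ij}$ be independent centred Gaussians of variance $1/N$. The inverse temperature $\beta\in(0,\infty)$ is fixed and known, and $\sigma_0$ is uniform and independent of $J$. The data are one trajectory $X=(\sigma_0,\dots,\sigma_T)$, and we write $\alpha=T/N$.

The exact mean field (EMF) estimator of Mézard and Sakellariou [2] obtains $J$ from two correlation matrices by one matrix inversion. Bachschmid-Romano and Opper [1] computed its learning curve with the replica method. They found that for large $\alpha$ its error exceeds the optimal one by a factor which diverges at low temperature.

This leaves open where the loss occurs. It could be a defect of the formula, which a better approximation or further time lags would repair. The information could also be missing from the correlations themselves. The question has no counterpart in the equilibrium Ising model, where means and pair correlations are sufficient statistics and the obstacles are computational [4].

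We prove that the information is missing once $T$ exceeds a constant times $N\log N$. The posterior mean given the correlations then coincides with the EMF estimator to leading order (Theorem 1). We also prove that asymptotically no information per coupling is lost when $T$ is proportional to $N$ (Theorem 2). The limits $N\to\infty$ and $\alpha\to\infty$ therefore cannot be taken one after the other.

The lower bound has to cover arbitrary functions of order $N^2$ integer statistics computed from far fewer than $N^2$ dependent samples. Even for independent samples, Gaussian approximation of a correlation matrix in total variation needs $T\gg N^3$ [5]; see [6] for the lattice problem. We use approximations which are accurate per matrix entry, and treat the arithmetic one spin at a time.

The description of the mean correlations by a linear model is known from [1, 2] and, for rate networks, from the cavity calculation [7]. We prove the form we need, together with the law of the fluctuations. We are not aware of an earlier sharp lower bound for estimators based on correlations in this model.

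## 2. Estimators

With $Z$ a standard normal variable, let
$$\theta=\mathbb E\tanh^2\beta Z,\qquad a=\beta(1-\theta),\qquad \kappa=\frac{1-\theta}{1-a^2}=\frac{a}{\beta(1-a^2)}.\tag{2}$$
Since $a=\mathbb E\,Z\tanh\beta Z$, we have $a^2<\theta<1$ and $0<\kappa<1$.

Fix a maximal lag $K\ge1$ and define
$$S_k=\sum_{t=0}^{T-k}\sigma_{t+k}\sigma_t^\top,\qquad \hat C=S_0/T,\qquad \hat D=S_1/T.$$
Let $S$ list the entries of $S_1,\dots,S_K$ and the entries of $S_0$ above the diagonal. Let $R$ be any further function of $X$ taking $e^{o(N^2)}$ values, for example the empirical magnetisations. We compare
$$J_{\rm EMF}=a^{-1}\hat D\check C^{-1},\qquad J_{\rm pair}=\mathbb E[J\mid S,R],\qquad J_{\rm opt}=\mathbb E[J\mid X].\tag{3}$$
Here $\check C$ is $\hat C$ with any eigenvalue below $(1-a^2)/2$ raised to that value. This safeguard is our only change to the estimator of [2].

The error of an estimator $\hat J$ is $\varepsilon=N^{-1}\mathbb E\|\hat J-J\|_F^2$, as in [1]. No function of $(S,R)$ has an error below $\varepsilon_{\rm pair}$. This includes the naive mean field and TAP estimators [3].

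Write $\tau=N^{-1}\mathrm{Tr}$. The learning curves involve
$$C=(1-a^2)\sum_{k\ge0}a^{2k}J^k(J^\top)^k,\qquad C_{-1}=\lim_{N\to\infty}\tau(C^{-1}).\tag{4}$$
By Lemma 1 below, the spectrum of $C$ lies in a fixed compact subset of $[1-a^2,\infty)$. The limit exists in probability because the moments of $C$ converge; see [1, 8] for the limiting law.

Throughout, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Euclidean norm. The symbol $\mathsf H$ denotes discrete or differential entropy, and $I$ denotes mutual information. Constants $c,L>0$ and $\rho<1$ depend only on $\beta,K$ and may change between lines. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/N$. Such complements are negligible in our expectations, since the quantities involved have polynomially bounded moments. We call $J$ *regular* if it satisfies Lemma 1.

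## 3. Learning curves from an entropy approach

In this section we derive the learning curve of $J_{\rm pair}$ from two properties of the correlation matrices. With $\sigma_{-1}=0$, let
$$\eta_t=\sigma_t-aJ\sigma_{t-1},\qquad \xi_t=\sigma_t-\tanh(\beta J\sigma_{t-1}),\qquad \omega_t=\xi_t-\kappa\eta_t,$$
$$\Xi=\sum_{t=1}^T\eta_t\sigma_{t-1}^\top,\qquad \Omega=\sum_{t=1}^T\omega_t\sigma_{t-1}^\top.$$
The gradient of the log-likelihood is the off-diagonal part of $\beta(\kappa\Xi+\Omega)$. Up to one boundary term, $\Xi=S_1-aJS_0$ is determined by the correlations. We will see that $\Omega$ is the part they miss.

**Proposition 1.** *Let $\alpha\to\infty$ and $T\le N^{4/3}$. Conditionally on $J$, and uniformly over regular $J$, the matrices $S_k-T(aJ)^kC$ $(0\le k\le K)$, $\Xi$ and $\Omega$ can be coupled with centred jointly Gaussian matrices at mean square Frobenius distance $o(N^2T)$. The Gaussian versions have the following properties.*

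- *Those of $\Xi$ and $\Omega$ have independent rows, with covariances $(1-a^2)TC$ and $(1-\theta)(1-\kappa)TC$ respectively.*
- *That of $\Omega$ is independent of all the others.*
- *Each has operator norm $O(\sqrt{NT})$ w.o.p.*

This alone gives no lower bound, because information could be hidden in the low order digits of $S$. The second property rules that out.

**Proposition 2.** *There is $L_0=L_0(\beta,K)$ such that the following holds for $L_0N\log N\le T\le N^{4/3}$. For every $\delta>0$ there is $\nu>0$ such that, if $Y$ is $S$ plus independent Gaussian noise of variance $\nu^2T$ per entry, then $I(J;S\mid Y)\le\delta N^2$ for large $N$.*

The propositions are proved in section 4 and appendix C. We now apply them in the range of Proposition 2, writing $v_0=(1-a^2)/a^2$.

We start with the EMF estimator, for which
$$J_{\rm EMF}-J=\Big(\frac{\Xi}{aT}+J(\hat C-\check C)\Big)\check C^{-1}+O(N/T)$$
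in Frobenius norm. The matrix $\check C$ is the Frobenius projection of $\hat C$ onto a convex set. This set contains $C$, and w.o.p. it contains the Gaussian version of $\hat C$. Hence $\|\hat C-\check C\|_F=o(N/\sqrt T)$ and $\|\check C-C\|_F=o(\sqrt N)$ in mean square. If $\Xi_0$ is the Gaussian version of $\Xi$, its operator norm bound gives
$$\mathbb E\Big\|J_{\rm EMF}-J-\frac{\Xi_0C^{-1}}{aT}\Big\|_F^2=o(N^2/T),\qquad\text{so}\qquad \varepsilon_{\rm EMF}\sim\frac{v_0C_{-1}}{\alpha}.\tag{5}$$

For the lower bound, fix $\delta$ and take $Y$ from Proposition 2. Form the noisy version of $\hat C$ from $Y$, and clip its eigenvalues to a fixed positive interval containing the spectrum of $C$. The result $\tilde C$ satisfies $\mathbb E\|\tilde C-C\|_F^2=o(N)$.

Let $\tilde C^{(i)}$ be $\tilde C$ without row and column $i$. Let $J'\in\mathbb R^d$, with $d=N(N-1)$, be obtained by multiplying the off-diagonal part of each row $J_i$ by $(\tilde C^{(i)})^{1/2}$.

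The gradient of the log-posterior of $J$ given $Y$ is the off-diagonal part of
$$\beta\,\mathbb E[\kappa\Xi+\Omega\mid J,Y]-NJ.$$
Proposition 1 and Lemma 5 of appendix B, applied to a multiple of $\Omega C^{-1/2}$, give $\mathbb E\|\mathbb E[\Omega\mid J,Y]\|_F^2=o(N^2T)$. The prior term has mean square $O(N^3)=o(N^2T)$. We also have $x_{-i}^\top(\tilde C^{(i)})^{-1}x_{-i}\le x^\top\tilde C^{-1}x$ for every $x$. By Jensen's inequality, the mean Fisher information of the law of $J'$ given $Y$ is therefore at most
$$\beta^2\kappa^2\,\mathbb E\|\Xi\tilde C^{-1/2}\|_F^2+o(N^2T)=(1+o(1))\,N^2T/v_0.$$

A density on $\mathbb R^d$ with Fisher information $\mathcal F$ and total variance $\mathcal V$ satisfies
$$\frac d2\log\frac{2\pi e\,d}{\mathcal F}\le\mathsf H\le\frac d2\log\frac{2\pi e\,\mathcal V}{d},\tag{6}$$
by Stam's inequality [9] and the maximum entropy property. Revealing $S$ and $R$ lowers the conditional entropy by at most $(\delta+o(1))N^2$. Thus
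$$\mathsf H(J'\mid S,R,Y)\ge\frac d2\log\frac{2\pi e\,v_0}{T}-(\delta+o(1))N^2.\tag{7}$$
Since $\mathbb E[J\mid S,R,Y]=J_{\rm pair}$, the upper bound in (6) yields
$$\mathbb E\|(J-J_{\rm pair})\tilde C^{1/2}\|_F^2\ge(e^{-2\delta}-o(1))\,v_0N^2/T.$$

By (5), the same weighted error of $J_{\rm EMF}$ is $(1+o(1))v_0N^2/T$. The difference of the two weighted errors equals $\mathbb E\|(J_{\rm EMF}-J_{\rm pair})\tilde C^{1/2}\|_F^2$. As $\tilde C\succeq c$ and $\delta$ is arbitrary,
$$\mathbb E\|J_{\rm EMF}-J_{\rm pair}\|_F^2=o(N^2/T).\tag{8}$$
The weighted error of $J_{\rm EMF}$ and (6) also show that (7) is sharp up to $(\delta+o(1))N^2$.

## 4. Statistics of correlation matrices

In this section we prove Proposition 1. We reveal each configuration gradually and follow the mean field forecasts of all later configurations. These forecasts turn out to be almost martingales.

Let $f(h,v)=\mathbb E\tanh\beta(h+\sqrt vZ)$ and $q(y)=|y|^2/N$. We use the mean field map of [2] in the form
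$$F(y)=f\big(Jy,\,1-q(y)\big),\qquad y\in[-1,1]^N.$$
Its Jacobian is $D(y)J+E(y)$, where $D(y)=\operatorname{diag}f_h(Jy,1-q(y))$ and $E(y)$ has rank at most one and norm $O(\sqrt{q(y)})$. The function
$$\Phi(q)=\mathbb Ef(\sqrt qZ,1-q)^2$$
has derivative $\mathbb Ef_h(\sqrt qZ,1-q)^2$. It is convex by its Hermite expansion, with $\Phi(0)=0$ and $\Phi(1)=\theta$. Hence $\Phi(q)\le\theta q$.

The matrices $D(y)$ depend on $J$, so we need estimates which are uniform over diagonal matrices. A *word* is a product of letters $J$ and $J^\top$, with diagonal matrices before, between and after them. Its planar value $\operatorname{pl}W$ is a sum over the noncrossing pairings of letters $J$ with letters $J^\top$. Each pairing is evaluated by repeatedly replacing an innermost pair $JDJ^\top$ or $J^\top DJ$ by $\tau(D)$.

**Lemma 1.** *Fix $\bar a\in(a,1)$. Let $\mathcal D$ be the set of diagonal matrices with $0\preceq D\preceq\bar a$ and $\tau(|D-a|)\le\delta_0$. If $\delta_0$ is small and $k_1$ is fixed, the following hold w.o.p.*

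*(i) $\|J\|\le3$, and $\|\prod_{j=1}^k(D_jJ+E_j)\|=O(\rho^k)$ for all $k$, all $D_j\in\mathcal D$ and all $\|E_j\|\le\delta_0$.*

*(ii) $\|\operatorname{diag}W-\operatorname{pl}W\|_F=O(\rho^n)$ for every word with $n$ letters in at most four runs, provided its diagonal factors lie in $\mathcal D$, apart from at most $k_1$ factors of norm at most $k_1$.*

The proof is in appendix A. From now on $J$ is fixed and regular.

If $q(y)\le\delta_1$ with $\delta_1$ small, then $D(y)\in\mathcal D$ and $\|E(y)\|\le\delta_0$. Moreover $F(y)=D'Jy$ for some $D'\in\mathcal D$. Here we use $0\le f_h(h,v)\le f_h(0,v)$ and $f_h(0,1)=a$. By (i) and induction, there is $\delta_2>0$ such that iterates started in $\{q\le\delta_2\}$ stay in $\{q\le\delta_1\}$ and decay geometrically.

Fix $k_0$ with $\theta^{k_0}\le\delta_2/2$, and take $k_1$ large in terms of $k_0$ and $\beta$. We call $y$ *stable* if $q(F^{k_0}(y))\le\delta_2$. Along the iterates of a stable point, any product of $k$ consecutive Jacobians has norm $O(\rho^k)$.

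**Forecasts.** Stage $t$ reveals $\sigma_t$ by stochastic localisation [10]. With an independent Brownian motion $B_t$, set
$$y_t(u)=\tanh\big(\beta J\sigma_{t-1}+u\sigma_t+B_t(u)\big),\qquad 0\le u\le\infty.$$
In the filtration generated by the successive stages, $y_t$ is a martingale running from $F(\sigma_{t-1})$ to $\sigma_t$. Its diffusion matrix is $V^{1/2}$, where $V=\operatorname{diag}(1-y_{t,i}^2)^2$.

During stage $t$, define $m_{t+k}=F^k(y_t(u))$ for $k\ge0$, and $m_s=\sigma_s$ for $s<t$. We call $k$ the *horizon*. Each $m_s$ moves continuously from $0$ to $\sigma_s$.

We stop the process if $q(F^{k_0}(y_t))$ reaches $\delta_2$, or if $\|V(u)\|>e^{-u}$ at some $u\ge\log^2N$. The formula for $y_t$ shows that w.o.p. the second event does not occur. Before stopping, $\int\|V\|\,du=O(\log^2N)$ in every stage. Horizons and times $u$ beyond $\log^2N$ contribute less than any power of $1/N$ below.

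Let $\psi$ be bounded with four bounded derivatives, and let $g(h,v)=\mathbb E\psi(h+\sqrt vZ)$. Put $\Psi(m)=g(Jm,q^*-q(m))$ for $q(m)\le q^*$. Suppose $m$ has drift $b$ and diffusion matrix $G$. Itô's formula and $2g_v=g_{hh}$ show that $\Psi(m)$ has drift
$$\nabla\Psi\,b+\tfrac12\big[\operatorname{diag}(JGG^\top J^\top)-\tau(GG^\top)\big]g_{hh}+O(N^{-1/2}\|G\|^2).\tag{9}$$

The forecast at horizon $k$ has diffusion matrix $G_k=\nabla F^k\,V^{1/2}$. This differs from $D_{k-1}J\cdots D_0JV^{1/2}$, where $D_j=D(m_{t+j})$, by a matrix of rank at most $k$. By Lemma 1(ii), the square bracket in (9) has Frobenius norm $O(\rho^k\|V\|)$. Taking $\Psi=F$ and iterating from $b_0=0$ gives
$$|b_k|=O(\rho^k\|V\|),\qquad \|G_k\|=O(\rho^k\|V\|^{1/2}).\tag{10}$$
By (9), the same bounds hold for every $\Psi(m_{t+k})$. Put $r_N=N^{-1/2}\log^3N$.

**Lemma 2.** *Let $N\le T\le N^{4/3}$. W.o.p. the process is never stopped. If $w$ has bounded entries and is known at the end of stage $t\le s$, then w.o.p., at all later times,*
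$$\frac1N\,w\cdot\psi(Jm_s)=\Big(\frac1N\sum_iw_i\Big)\mathbb E\psi\big(\sqrt{q(m_s)}Z\big)+O(r_N+\rho^{s-t}).\tag{11}$$
*For nonrandom $w$ this holds at all times without the term $\rho^{s-t}$.*

*Proof.* We work up to the stopping time. By (10), $N^{-1}w\cdot\Psi(m_s)$ has total drift $O(N^{-1/2}\log^2N)$ and quadratic variation $O(N^{-1}\log^2N)$. So w.o.p. it moves by $O(r_N)$ until $q(m_s)$ reaches $q^*$. This holds simultaneously for all $q^*\in N^{-1}\mathbb Z\cap[0,2]$.

In the same way, $q(m_s)$ is increasing up to an error $O(r_N)$. Choosing $q^*$ just above its running maximum gives (11). Indeed $m_s=0$ initially, and $|m_s|=O(\rho^{s-t}\sqrt N)$ at the end of stage $t$.

Apply (11) to $\psi=f(\cdot,v)^2$, with $v$ on the same grid. This gives
$$q(m_{t+k+1})=\Phi(q(m_{t+k}))+O(r_N),\qquad k\ge0.\tag{12}$$
At horizons $k_0$ and $k_0+1$ we therefore have $q\le\delta_2/2+O(r_N)$. By continuity the threshold $\delta_2$ is not reached, either within a stage or on passing to the next. ∎

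**Covariations.** Extend $\eta,\xi,\omega$ to processes by $\eta_s=m_s-aJm_{s-1}$, $\xi_s=m_s-F(m_{s-1})$ and $\omega_s=\xi_s-\kappa\eta_s$. At horizon $k$, the process $\eta$ has diffusion matrix $A_k=G_k-aJG_{k-1}$, with $G_{-1}=0$. The process $\omega$ has diffusion matrix $(\delta_{k0}-\kappa)A_k$.

Let $\bar q_0(u)$ be the second moment of one coordinate $y(u)$ when its field is standard normal. Set $\bar q_k=\Phi^k(\bar q_0)$, $\bar q_{-1}=0$ and $c_k=\bar q_k'-a^2\bar q_{k-1}'$. Since $\bar q_k$ runs from $\Phi^{k+1}(1)$ to $\Phi^k(1)$,
$$\int_0^\infty c_0\,du=1-\theta,\qquad \sum_{k\ge0}\int_0^\infty c_k\,du=1-a^2.\tag{13}$$

**Lemma 3.** *Let $\Gamma_t=A_kA_l^\top-\delta_{kl}c_k(u)$, evaluated at time $u$ of stage $t$. For $s,t\ge1$, w.o.p.*
$$|\tau(\Gamma_t\Gamma_s^\top)|\le L\rho^{k+l}\big(\rho^{u+|t-s|}+r_N\big).$$

*Proof.* Given $\sigma_{t-1}$, the coordinates of $y_t(u)$ are independent. The conditional means of $y_i^2$ and $V_{ii}$ are smooth functions of the field, uniformly in $u$. Hoeffding's inequality and (11) give $q(y_t)=\bar q_0+O(r_N)$ and $\tau(V)=\bar q_0'+O(r_N)$.

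Since $\Phi'\le\bar a^2$ near zero, (12) then gives $q(m_{t+k})=\bar q_k+O(r_N)$. By (11), $\tau(D_k)=a+O(r_N)$ and $\tau(D_k^2)=\Phi'(\bar q_k)+O(r_N)$.

For $k\ge1$, up to a matrix of rank $O(k)$,
$$A_k=(D_{k-1}-a)JD_{k-2}J\cdots D_0JV^{1/2}.$$
Lemma 1(ii) therefore gives $\tau(A_kA_l^\top)=\delta_{kl}c_k+O(\rho^{k+l}r_N)$.

By symmetry assume $s>t$ and $k\ge l$, and mark the matrices of stage $s$ with a tilde. If $k=0$, Hoeffding's inequality and (11) factorise $\tau(V\tilde V)$ up to $O(\rho^{s-t}+r_N)$.

If $k\ge1$, the word $A_kA_l^\top\tilde A_l\tilde A_k^\top$ has at most $l+1$ planar pairings. A pairing which joins the first and last letters carries the factor
$$\tau\big((D_{k-1}-a)(\tilde D_{k-1}-a)\big)=O(\rho^{s-t}+r_N),$$
by (11). There is one other pairing, which occurs only for $k=l$ and pairs each stage with itself. Its value contains $\tau((D_{k-1}-a)^2(\tilde D_{k-1}-a)^2)$, which factorises by (11), and so equals $c_k^2$ up to the required error.

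This proves the claim without the factor $\rho^u$. We also have $\tau(\Gamma_t\Gamma_t^\top)\le L\rho^{k+l}(\bar q_0'+r_N)$ and $\bar q_0'\le e^{-u/2}$. Taking the smaller of the two bounds and increasing $\rho$ finishes the proof. ∎

**Quadratic sums.** Let $\zeta,\zeta'\in\{\eta,\omega\}$. Write $\zeta_s(t,u)$ for the value at time $u$ of stage $t$, with $\zeta_s=0$ for $s<0$. For each $l$ and $u$, w.o.p.
$$\big\|\big(\zeta_{t+l}(t,u)\big)_{0\le t\le T}\big\|\le\sqrt T\log^3N.\tag{14}$$
Indeed, by (10) the drift part has Frobenius norm $O(\sqrt T\log^2N)$. The martingale part, tested on two unit vectors, has quadratic variation $O(\log^2N)$. A union bound over nets of size $e^{O(T)}$ gives (14).

The Itô product rule now gives, uniformly in $l$, $u$ and $k$ bounded below,
$$\sum_{t=0}^T\zeta_{t+k}(t,u)\,\zeta'_{t+l}(t,u)^\top=T\delta_{kl}\,\gamma_k^{\zeta\zeta'}(u)+M+O(TN^{1/4+o(1)}),\tag{15}$$
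with the error in mean square Frobenius norm. We explain the three terms in turn.

The scalar $\gamma_k^{\zeta\zeta'}(u)$ is the covariation obtained by replacing $A_jA_j^\top$ by $c_j$. It is accumulated over the horizons $j>k$ and over $[0,u]$ at horizon $k$. By (13), its final values for $\eta\eta$, $\omega\omega$ and $\eta\omega$ are
$$1-a^2,\qquad(1-\theta)(1-\kappa),\qquad0.\tag{16}$$

The matrix $M$ is the final value of a continuous martingale. It satisfies $\mathbb E\|M\|_F^2=O(N^2T)$, because $\|A_k\|_F^2\le L\rho^kN\tau(V)$ and $\mathbb E\int\tau(V)\,du\le1$.

The error comes from Lemma 3, which gives $\|\sum_t\Gamma_t\|_F^2\le L\rho^{k+l}NT^2r_N$. The drift terms contribute only $TN^{o(1)}$, by (10) and (14), and the first and last stages contribute less. As $T\le N^{4/3}$, the error in (15) is $o(N\sqrt T)$.

In particular, (15) applies uniformly in $r\ge0$ to $Q_r^\zeta=\sum_{t\le T}\zeta_t\eta_{t-r}^\top$. For fixed lags, consider the $N^2\times N^2$ covariation matrix of two of the resulting martingales. Up to permutations of indices and scalar factors, it is a sum over horizons and an integral over $u$ of terms
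$$\sum_tA_kA_l^\top\otimes x_tx_t'^\top,$$
where $x_t,x_t'$ are columns as in (14).

First replace $A_kA_l^\top$ by $\delta_{kl}c_k$. By Lemma 3 and (14), the squared Frobenius error is
$$N\sum_{t,s}\tau(\Gamma_t\Gamma_s^\top)(x_t\cdot x_s)(x'_t\cdot x'_s)\le L\rho^{k+l}\big(\rho^uN^3T+r_NN^2T^2\log^6N\big).$$
Then replace $\sum_tx_tx_t'^\top$ by the first term of (15), at a total cost $O(N^{3/2}\sqrt T)$. After summation and integration, both errors are $o(NT)$.

The remaining scalar terms combine in pairs as $\int(\gamma\,d\tilde\gamma+\tilde\gamma\,d\gamma)$, which is a product of two of the values (16). Up to $o(NT)$, the covariation is therefore given by Wick's formula for two independent white Gaussian sequences $\eta_t,\omega_t$.

Lemma 4 of appendix B now applies to any finite family among $Q_0^\eta-(1-a^2)T$ and $Q_r^\eta,Q_r^\omega$ with $r\ge1$. It couples them, within $o(N\sqrt T)$, to independent Gaussian matrices. The first is a multiple of a matrix from the Gaussian orthogonal ensemble. The others have independent entries, of variance $(1-a^2)^2T$ for $\eta$ and $(1-a^2)(1-\theta)(1-\kappa)T$ for $\omega$.

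Finally, $\sigma_t=\sum_{j\ge0}(aJ)^j\eta_{t-j}$. With $Q^\eta_{-r}=Q_r^{\eta\top}$, and up to boundary terms of Frobenius norm $O(N)$,
$$S_k=\sum_{i,j\ge0}(aJ)^iQ^\eta_{k-i+j}(aJ^\top)^j,\qquad \Xi=\sum_{j\ge0}Q^\eta_{j+1}(aJ^\top)^j,\qquad \Omega=\sum_{j\ge0}Q^\omega_{j+1}(aJ^\top)^j.$$
The centred series converge geometrically, by Lemma 1(i) and (15). Truncating them proves Proposition 1. ∎

## 5. Results

**Theorem 1.** *For every $\beta\in(0,\infty)$ and $K\ge1$ there is $L_0$ such that, as $N\to\infty$ with $L_0N\log N\le T\le N^{4/3}$,*
$$\frac1N\mathbb E\|J_{\rm pair}-J_{\rm EMF}\|_F^2=o(1/\alpha),$$
$$\varepsilon_{\rm pair}\sim\varepsilon_{\rm EMF}\sim\frac{1-a^2}{a^2}\,\frac{C_{-1}}{\alpha},\qquad \varepsilon_{\rm opt}\sim\frac{1}{\beta a}\,\frac{C_{-1}}{\alpha}.$$
*The information lost per coupling satisfies*
$$\frac{I(J;X)-I(J;S)}{N^2}\longrightarrow\frac12\log\frac1\kappa>0.$$

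*Proof.* The statements on $J_{\rm pair}$ and $J_{\rm EMF}$ are (5) and (8). Appendix D gives $\varepsilon_{\rm opt}$ and the entropy (17). The lost information is $\mathsf H(J'\mid S,Y)-\mathsf H(J'\mid X,Y)$. Its limit follows from (17) and the two-sided form of (7), on letting $\delta\to0$. ∎

The expressions for $\varepsilon_{\rm EMF}$ and $\varepsilon_{\rm opt}$ confirm the large $\alpha$ replica predictions of [1]. The main new conclusion is that their ratio $\kappa$ is the efficiency of the correlations themselves. It is about $0.96$ at $\beta=1$ and $0.41$ at $\beta=5$, and it decays like $1/\beta$. It cannot be improved by higher order mean field corrections, by any fixed number of further lags, or by $o(N^2)$ additional bits about the trajectory.

For short trajectories the loss of information disappears.

**Theorem 2.** *There is $L_1=L_1(\beta)$ such that the following holds if $T\ge N$ and $n=\lceil L_1T/\log N\rceil\le N$. W.o.p., $X$ is the only trajectory with the given $\hat C$ and the given histories of the first $n$ spins. In particular,*
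$$\frac{I(J;X)-I(J;S)}{N^2}\longrightarrow0\qquad\text{if }1\le\alpha=o(\sqrt{\log N}).$$

The proof is in appendix E. It shows that the lower limit on $T$ in Theorem 1 cannot be replaced by $\alpha\to\infty$. When $\alpha$ grows slowly, the correlations already look Gaussian in the sense of Proposition 1, but their exact integer values still encode almost all of the data.

## 6. Outlook

Our theorems place the onset of information loss between $\alpha\approx\sqrt{\log N}$ and $\alpha\approx\log N$. Equating the entropies of $X$ and $S$ suggests a sharp transition at $\alpha=(2K+1)\log N/(4s_\beta)$, where $s_\beta$ is the mean entropy of one spin update. We have not proved this.

Theorem 2 provides no efficient decoder, and its exact reconstruction uses a small fraction of the spin histories. It would be interesting to know whether any polynomial time algorithm can exploit the arithmetic of $\hat C$.

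The upper limit $N^{4/3}$ is technical. We expect Theorem 1 to hold for $T\ll N^2$, beyond which the finite size plateau observed in [1] should dominate the EMF error.

## Appendix A. Uniform estimates for products of coupling matrices

We prove Lemma 1. Let $J^\circ$ be $J$ with independent $\mathcal N(0,1/N)$ diagonal entries added. W.o.p., $\|J-J^\circ\|_F\le2$ and $\|J-J^\circ\|=o(1)$.

We use Gaussian concentration in the following form. Suppose a function of $J^\circ$ is $\ell$-Lipschitz in Frobenius norm on a set $\mathcal G$, and is at most $\mu$ on a subset of $\mathcal G$ of probability at least $1/2$. Then it exceeds $\mu+\ell\lambda$ on $\mathcal G$ with probability at most $e^{-N\lambda^2/2}$.

*Part (i).* Bai and Yin [11] show that $\limsup\|(J^\circ)^l\|\le l+1$ almost surely for fixed $l$. By concentration, $\|(J^\circ)^l\|\le l+3/2$ w.o.p.

For unit vectors $x,x'$ and $l\ge1$, rotation invariance and Wick's formula give $\mathbb E(x^\top(J^\circ)^lx')^2=O_l(1/N)$. Apply concentration and a union bound over nets of sparse vectors. W.o.p., $\|P(J^\circ)^lP'\|$ is then uniformly small over all coordinate projections $P,P'$ of rank at most $\sqrt{\delta_0}N$, with a bound that tends to zero with $\delta_0$.

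Every $D\in\mathcal D$ equals $a+P(D-a)P+O(\sqrt{\delta_0})$ for such a $P$. Expand a product of $k$ factors accordingly. Terms with two sparse factors, or with one small factor, vanish as $\delta_0\to0$. The other terms have total norm at most $(k+2)^3a^{k-1}$.

Choose $k$ large and then $\delta_0$ small. Every product of $k$ factors now has norm at most $1/2$, for both $J^\circ$ and $J$. This proves (i).

*Part (ii).* Fix the diagonal factors and use the letters $J^\circ$. Wick's formula writes $\mathbb EW_{ii}$ and $\mathbb EW_{ii}^2$ as sums over pairings of $n'=n$ and $n'=2n$ letters. A pairing glues the summation indices into classes. These are the vertices of a connected graph with $n'/2$ edges.

If the graph has $n'/2+1-g$ vertices, the pairing contributes $O(N^{-g}\bar a^{n'})$. The trees, with $g=0$, give $(\operatorname{pl}W)_{ii}$ and its square.

We count the pairings with given $g$. Apart from the root, a class of size one occurs only where a run ends. So only $O(g+1)$ indices lie in the root class or in classes of size other than two. At every other index, the partner of the preceding letter determines that of the following letter. There are therefore at most $(2n)^{L(g+1)}$ such pairings.

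It follows that $\mathcal E=\|\operatorname{diag}W-\operatorname{pl}W\|_F$ satisfies $\mathbb E\mathcal E^2=O(n^L\bar a^{2n})$ when $n\le N^c$. For larger $n$, part (i) already gives (ii) after increasing $\rho$.

By telescoping, $\mathcal E$ is $O(n\rho^n)$-Lipschitz on the set of matrices satisfying (i). It is also convex in each diagonal factor. An extreme point of $\mathcal D$ has at most one entry outside $\{0,a,\bar a\}$, and the exceptional factors range over a cube. It thus suffices to treat $e^{O(nN)}$ words of length $n$.

Concentration with $\lambda=Ln$ and a union bound prove (ii) for $J^\circ$. The Lipschitz bound transfers it to $J$. ∎

## Appendix B. Two lemmas on Gaussian approximation

Martingale embeddings are used for high dimensional central limit theorems in [12]. The completion of a martingale to a Gaussian vector, used below, appears in [13].

**Lemma 4.** *Let $M$ be a continuous square integrable martingale in $\mathbb R^d$, started at $0$, whose final covariation satisfies $\mathbb E\|[M]-1\|_F^2=o(d)$. Then its final value can be coupled with a standard Gaussian vector at mean square distance $o(d)$.*

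*Proof.* Fix $\delta\in(0,1)$. Define $dM'=(1-\Pi)\,dM$, where $\Pi$ projects onto the eigenspace on which $[M']$ has reached $1+\delta$. The projection increases at no more than $d$ stopping times, and $[M']\preceq1+\delta$.

If the final projection $\Pi_\infty$ has rank $r$, then
$$(1+\delta)r=\int\mathrm{Tr}\,(\Pi_\infty-\Pi)\,d[M]\le\mathrm{Tr}\,\Pi_\infty[M]\le r+\sqrt r\,\|[M]-1\|_F.$$
Hence $\mathbb Er=o(d)$, and $\mathbb E|M-M'|^2\le\mathbb E\,\mathrm{Tr}\,\Pi_\infty[M]=o(d)$.

Add to $M'$ a conditionally Gaussian vector of covariance $1+\delta-[M']$, whose mean square is $\delta d+o(d)$. The sum has law $\mathcal N(0,1+\delta)$, because $\exp(i x\cdot M'+x^\top[M']x/2)$ is a bounded martingale for each $x$. Now let $\delta\to0$. ∎

**Lemma 5.** *Let $(U,U')$ have dimension $O(d)$ and lie within mean square distance $o(d)$ of $(U_0,U_0')$, where $U_0$ is standard Gaussian in $\mathbb R^d$ and independent of $U_0'$. Let $Z'$ be an independent standard Gaussian vector. For fixed $\nu>0$, we have $\mathbb E|\mathbb E[U\mid U'+\nu Z']|^2=o(d)$.*

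*Proof.* We use the continuity of smoothed entropy, as in [14]. A density $p$ smoothed by Gaussian noise of variance $\nu^2$ satisfies $-\nabla^2\log p\preceq\nu^{-2}$ and has Fisher information $O(d/\nu^2)$. Expand $-\log p$ along the coupling and bound entropy by cross entropy. This shows that smoothed vectors at mean square distance $o(d)$ have entropies differing by $o(d)$.

Apply this to the pair and to its second component, with further independent noise $\nu Z$ on the first. We obtain
$$\mathsf H(U+\nu Z\mid U'+\nu Z')\ge\tfrac d2\log2\pi e(1+\nu^2)-o(d).$$
By (6), the mean conditional variance of $U$ is at least $d-o(d)$. Since $\mathbb E|U|^2=d+o(d)$, the claim follows. ∎

## Appendix C. The low order digits of the correlations

We prove Proposition 2, with $J$ regular. The idea is to resample the history of one spin, on which $S$ depends linearly.

**Lemma 6.** *For fixed $k$, $\operatorname{Var}(x\cdot\sigma_{t+k}\mid\sigma_t)=O(|x|^2)$.*

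*Proof.* Let $P$ be the transition operator. Write $\partial_jg(\sigma)$ for the change of $g$ when spin $j$ is flipped. Flipping this spin multiplies the law of the next state by $\ell_j=\prod_i(1+u_{ij}\chi_i)$. Here the $\chi_i$ are the standardised new spins, and
$$u_{ij}=-2\beta J_{ij}\sigma_j/\cosh\beta(J\sigma)_i+O(J_{ij}^2).$$
The remainder has bounded row and column sums, so $\|u\|=O(1)$.

The Gram matrix of the $\ell_j-1$ is dominated by $\sum_{r\ge1}(u^\top u)^{\circ r}/r!$, where the powers are entrywise. Its norm is at most $e^{\|u\|^2}$. Together with the Efron–Stein inequality, this gives
$$\sum_j(\partial_jPg(\sigma))^2\le L\operatorname{Var}_{P(\sigma,\cdot)}g\le L\max\sum_j(\partial_jg)^2.$$
Iterate this bound and sum the variances of the $k$ martingale increments. ∎

We also need a consequence of (11). Fix a smooth $\psi$ and a set of at least $cT$ times. The time average of $\psi((J\sigma_t)_i)$ then has mean square deviation $O(r_N)$ from $\mathbb E\psi(Z)$, the mean being over $i$. So w.o.p. it lies within any fixed tolerance for all but $o(N^{0.6})$ spins.

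Let $\mathcal T$ be the set of multiples of $2K+2$ in $(K,T-K]$, and let $x_t=(\sigma_{t-K},\dots,\sigma_{t+K})$. Write $d(\varphi)$ for the Euclidean dist[ance from $\varphi$ to the lattice of vectors with entries in $\frac\pi2\mathbb Z$.

**Lemma 7.** *There is $c_*>0$ such that the following holds w.o.p. if $L_0$ is large. There is a set of $o(N^{0.6})$ spins such that every $\varphi$ which vanishes on their coordinates and has $d(\varphi)\ge1/T$ satisfies*
$$|\sin(\varphi\cdot x_t)|\ge c_*\min(d(\varphi),1)$$
*for at least $c_*T$ times $t\in\mathcal T$.*

*Proof.* Let $w_{t,i}=1-\tanh^2\beta(J\sigma_{t-1})_i$. Exclude spin $i$ if, for some $|k|\le K$, the average of $w_{t+k,i}$ over $\mathcal T$ is below $(1-\theta)/2$.

Subtracting the nearest lattice point from $\varphi$ changes $\varphi\cdot x_t$ by a constant modulo $\pi$. Let $\varphi_k$ be the part of the remainder at lag $k$, and put $d_k=\min(|\varphi_k|,1)$. Choose $k$ to maximise $\Lambda^kd_k$, where $\Lambda$ is a large constant.

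Call $t$ favourable if $\sum_iw_{t+k,i}\varphi_{k,i}^2\ge(1-\theta)|\varphi_k|^2/4$. For every $\varphi$ allowed in the lemma, a fixed positive fraction of $\mathcal T$ is favourable.

At a favourable time, take two independent continuations from $\sigma_{t+k-1}$. Let $\Delta$ be the difference of their values of $\varphi_k\cdot\sigma_{t+k}$. Then
$$\mathbb E\sin^2\Delta=\tfrac12\Big(1-\prod_i(1-w_{t+k,i}\sin^22\varphi_{k,i})\Big)\ge cd_k^2,\qquad \mathbb E\sin^4\Delta\le Ld_k^4.$$
By the Paley–Zygmund inequality, $|\sin\Delta|\ge cd_k$ with probability at least $c$.

By Lemma 6, the difference due to the later lags has second moment $O(d_k^2/\Lambda^2)$. For large $\Lambda$, the conditional probability that $|\sin(\varphi\cdot x_t)|\ge cd_k$ is therefore bounded below.

The time windows are disjoint, so Azuma's inequality bounds the probability of failure for a fixed $\varphi$ by $e^{-cT}$. A grid of mesh $T^{-3}$ on the torus has $e^{O(N\log N)}$ points. A union bound finishes the proof. ∎

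**Lemma 8.** *Let $s\in\mathbb Z^n$ be a sum of at most $T$ independent vectors in $\{\pm1\}^n$. Suppose that $cT\ge n\log T$ and that its law $p$ satisfies*
$$|\hat p(\varphi)|\le\exp\big(1-cT\min(d(\varphi)^2,1)\big).$$
*For every $\delta>0$ there is $\nu=\nu(\delta,c)>0$ with the following property for large $n$. If $z\in4\mathbb Z^n$ is centred, independent of $s$, and $\mathbb E|z|^2\le2\nu^2Tn$, then $\mathsf H(s+z)-\mathsf H(s)\le\delta n$.*

*Proof.* We approximate $p$ by a signed combination of its own smoothings. Put $k=\lceil\delta n/10\rceil$ and
$$\Pi(w)=\mathbb P\big(\mathrm{Bin}(2k,w)\ge k\big)=\sum_{j=k}^{2k}\pi_jw^j.$$
Then $\sum|\pi_j|\le9^k$, and $0\le1-\Pi(w)\le\min\big(1,4^k(1-w)^k\big)$ on $[0,1]$.

For $\lambda\in(0,1)$, let $g_j$ be $4^n$ times the Gaussian density of variance $j\lambda T/k$, restricted to $4\mathbb Z^n$. Poisson summation gives
$$\hat g_j(\varphi)=w^j+O(ne^{-c\lambda T}),\qquad w=e^{-\lambda Td(\varphi)^2/2k}.$$
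Since $(2\lambda Td^2/k)^ke^{-cTd^2/2}\le(4\lambda/c)^k$, Fourier inversion yields
$$\Big\|p-\sum_j\pi_j\,p*g_j\Big\|_\infty\le\Big((4\lambda/c)^k+9^kne^{-c\lambda T}\Big)(L/T)^{n/2}+LT^{-n}.$$
Given any $\Lambda$, this is at most $e^{-(\Lambda+1)n}T^{-n/2}$ if $\lambda$ is small and $n$ is large.

Let $Q(x)=\sum_j(p*g_j)(x)+(2\pi T)^{-n/2}e^{-|x-\mathbb Es|^2/2T}$. Its total mass on $\mathbb Z^n$ is $O(n)$. The last bound and $\mathbb E|s-\mathbb Es|^4=O(n^2T^2)$ give
$$\mathbb E\log\frac{p(s)}{Q(s)}\le k\log9+\log2+\mathbb E\Big(\frac{|s-\mathbb Es|^2}{2T}-\Lambda n\Big)_+\le\frac{\delta n}{3}+\frac{Ln}{\Lambda}.$$

For fixed $s$, the function $\log Q(s+z)+|z|^2/(2\lambda T)$ on $4\mathbb Z^n$ extends to a convex function, because a sum of log-convex functions is log-convex. Thus
$$\mathsf H(s+z)\le-\mathbb E\log Q(s+z)+O(\log n)\le\mathsf H(s)+n\Big(\frac\delta3+\frac L\Lambda+\frac{\nu^2}\lambda\Big)+O(\log n).$$
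Choose $\Lambda$, then $\lambda$, then $\nu$. ∎

*Proof of Proposition 2.* Round each entry of the noise in $Y$ to the nearest multiple of $4$, and call the result $z$. Write $z=\sum_jz^{(j)}$, where $z^{(j)}$ consists of the entries whose smaller spin index is $j$. By submodularity of entropy for independent sums [15],
$$\mathsf H(S+z\mid J)-\mathsf H(S\mid J)\le\sum_jI(z^{(j)};S+z^{(j)}\mid J).$$

In the $j$th term, condition also on all spins except $\sigma_{t,j}$ for $t\in\mathcal T$. This can only increase the term, because the noise is independent. The remaining spins are conditionally independent, as no factor of (1) contains two of them.

The affected entries of $S$ are affine functions of $s=\sum_{t\in\mathcal T}\sigma_{t,j}x_t$, where we omit the coordinate $\sigma_{t,j}$ from $x_t$. Each such entry involves its own one or two coordinates of $s$, with unit coefficients. By data processing we may put the noise on $s$ instead.

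A Taylor expansion shows that the conditional log-odds of $\sigma_{t,j}$ are
$$2\beta(J\sigma_{t-1})_j+2\beta(J^\top\xi_{t+1})_j+O(1).$$
The first term is controlled by the time averages above. The second has bounded conditional second moment, so Chebyshev's and Azuma's inequalities apply. W.o.p., for all but $N^{0.6}$ spins $j$, the log-odds are therefore bounded by a constant at all but $c_*T/2$ times.

Let $v_t$ be the conditional variance of $\sigma_{t,j}$. The characteristic function of $s$ has modulus at most $\exp(-\frac12\sum_tv_t\sin^2(\varphi\cdot x_t))$. By Lemma 7, the hypothesis of Lemma 8 holds after deleting $O(N^{0.6})$ coordinates. The existence of such a set of coordinates is a property of the conditional law alone.

The deleted coordinates cost $O(N^{0.6}\log N)$ in entropy. Each exceptional $j$ costs $O(N\log N)$. Applying Lemma 8 with a constant multiple of $\delta$, we obtain
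$$\mathsf H(S+z\mid J)-\mathsf H(S\mid J)\le\delta N^2/2.$$
The constant $L_0$ does not depend on $\delta$. Since $\mathsf H(S)\le\mathsf H(S+z)$, it follows that $I(J;S)\le I(J;S+z)+\delta N^2/2$.

Finally, $S+z$ is determined by $Y$ and $S\bmod4$. A sum of a known number of signs is determined modulo $4$ by their product. So $S\bmod4$ is determined by $O(KN)$ products of single spins over time. Hence $I(J;S+z)\le I(J;Y)+O(N)$, and $I(J;S\mid Y)=I(J;S)-I(J;Y)\le\delta N^2$. ∎

## Appendix D. The optimal error for the full trajectory

Given $X$, the rows of $J$ are independent and log-concave. The negative log-posterior of row $i$ has Hessian
$$\mathcal I_i=N+\beta^2\sum_{t=1}^Tw_{t,i}\,\sigma_{t-1}\sigma_{t-1}^\top,$$
with coordinate $i$ removed and $w_{t,i}$ as in Lemma 7. The Cramér–Rao and Brascamp–Lieb [16] inequalities give
$$\mathbb E[\mathcal I_i\mid X]^{-1}\preceq\operatorname{Cov}(J_i\mid X)\preceq\mathbb E[\mathcal I_i^{-1}\mid X].$$

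By (11), w.o.p.
$$\frac1N\sum_i\Big\|\sum_t(w_{t,i}-1+\theta)\sigma_{t-1}\sigma_{t-1}^\top\Big\|_F^2\le L\sum_{s,t}(\rho^{|s-t|}+r_N)(\sigma_s\cdot\sigma_t)^2.$$
The right side has mean $o(NT^2)$. Hence $\mathbb E\|\mathcal I_i/T-\beta a\tilde C^{(i)}\|_F^2=o(N)$. By Jensen's inequality the same holds for $\mathbb E[\mathcal I_i\mid X]$.

For all but $N^{0.6}$ rows, $w_{t,i}\ge c$ outside a set of $c_*T/2$ times. Lemma 7 then shows that at most $N^{0.6}$ eigenvalues of $\mathcal I_i$ are below $cT$. All eigenvalues are at least $N$. The exceptional rows and eigenvalues thus contribute $O(N^{-0.4})=o(1/\alpha)$ to the error.

Both covariance bounds now give $\varepsilon_{\rm opt}\sim C_{-1}/(\beta a\alpha)$.

The same estimates apply to $J'$ given $(X,Y)$. Its mean Fisher information is $(1+o(1))\beta aTN^2$, and its mean total variance is $(1+o(1))N^2/(\beta aT)$. By (6),
$$\mathsf H(J'\mid X,Y)=\frac d2\log\frac{2\pi e}{\beta aT}+o(N^2).\tag{17}$$

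## Appendix E. Short trajectories

We prove Theorem 2 by adapting the coin weighing argument of Erdős and Rényi [17]. Let $\mathcal A=\{1,\dots,n\}$, and let $X_{\mathcal A}$ be the $n\times(T+1)$ matrix of histories of these spins. If $x$ is the history of any other spin, then $X_{\mathcal A}x$ is part of $S_0$. It suffices to show that w.o.p. $X_{\mathcal A}v\ne0$ for all nonzero $v\in\{0,\pm1\}^{T+1}$.

W.o.p., at every time, at least half of the spins $j\in\mathcal A$ satisfy $|(J\sigma_{t-1})_j|+|(J^\top\xi_{t+1})_j|\le L$. For the first term, use Lemma 2 with the indicator of $\mathcal A$ as weight. For the second, which is absent at $t=T$, use concentration of the convex Lipschitz function $|(J^\top\xi_{t+1})_{\mathcal A}|$.

Flipping any $r$ of these spins lowers the log-probability of the trajectory by at most $Lr$, by Taylor's formula and $\|J\|\le3$. Take $r$ to be a small multiple of $n$ and count the choices. It follows that the observed $\sigma_{t,\mathcal A}$ has conditional probability at most $1/M$ given all other spins, where $M=\lfloor e^{cn}\rfloor$.

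We use the additive energy bound of [18], completed in [19]. For an $M$-element subset of $\{0,1\}^n$, the equation $x_1+\dots+x_k=x_{k+1}+\dots+x_{2k}$ has at most $M^{\log_2\binom{2k}k}$ solutions.

By Fourier inversion and Hölder's inequality, a signed sum of $2k$ independent uniform vectors on such sets therefore has no atom above
$$M^{\log_2\binom{2k}k-2k}\le M^{-\frac12\log_2k}.$$
The same holds for subprobability measures on the cube with atoms at most $1/M$, since these are dominated by mixtures of such uniform laws.

Fix $v$, and choose a parity of times containing at least half of its support. Condition on $J$, on all states of the other parity, and on all spins outside $\mathcal A$. The remaining blocks $\sigma_{t,\mathcal A}$ are independent.

The probability that the atom bounds hold and $X_{\mathcal A}v=0$ is thus at most $e^{-cn}$. It is at most $e^{-cn\log N}$ if $v$ has more than $\sqrt T$ nonzero entries. The union bound
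$$(2T+3)^{\sqrt T}e^{-cn}+3^{T+1}e^{-cn\log N}$$
is smaller than every power of $1/N$ when $L_1$ is large.

Finally,
$$I(J;X)-I(J;S)\le\mathsf H(X\mid S)\le n(T+1)\log2+o(1)=O(\alpha^2N^2/\log N).\qquad∎$$
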